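# The Exact Error of a Common Gaussian Approximation to Local Uniform Empirical Processes with Diagonal Bandwidths

Claude

*Autonomous unpublished manuscript*

**Summary.** In the strong approximation theorem of Einmahl and Mason, the Gaussian processes are constructed after the point and the bandwidth sequence have been fixed. We determine what is lost when they must be constructed first. The observations are uniform on the unit cube in dimension $d\ge2$, the bandwidths are diagonal and monotone, and the index class is a bounded Donsker class, closed under shrinking, with maximal $L^2$ norm $\sigma$. For windows of volume $(\log n)^\beta/n$, $\beta>0$, the smallest almost sure error that one coupling can guarantee for each fixed point and bandwidth sequence is, in the sense of upper limits,
$$2\sigma\min\{1,(d-2-\beta)_+\}^{1/2}\sqrt{\log\log n}.$$
A single coupling is optimal for all $\beta$ and all such classes. We also find the exact threshold for approximation in mean square.

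## 1. INTRODUCTION AND STATEMENTS OF MAIN RESULTS

Einmahl and Mason (1997), extending work of Mason (1988) and Deheuvels and Mason (1994), approximated the local empirical process by normalized sums of independent Brownian motions. Their error is $o(\sqrt{\log\log n})$ as soon as the expected number of observations in the window grows faster than $\log\log n$. The dimension plays no role, and the window may shrink at different speeds in different directions.

Their construction depends on the point and on the bandwidths. One would like to remove this dependence, so that a single Gaussian model stands in for the sample in every local problem. We show that in three or more dimensions this is impossible over the full range of their theorem, and we find the best substitute.

Throughout, $d\ge2$, $I=[0,1)^d$, $J=[-\frac12,\frac12]^d$, $Lt=\log(t\vee e)$ and $LLt=L(Lt)$. Let $U_1,U_2,\dots$ be independent and uniform on $I$. Let $W_1,W_2,\dots$ be independent Brownian motions indexed by $L^2(I)$, that is, centered Gaussian processes with covariance $\int gg'$. A *coupling* is any joint realization of these two sequences.

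A *bandwidth* is a diagonal matrix $h$ with diagonal entries in $(0,1]$, and $|h|$ denotes its determinant. We call $(x,h)$ a *window* if $x+hJ\subset I$. For $f$ vanishing outside $J$ put $f_{x,h}(u)=|h|^{-1/2}f(h^{-1}(u-x))$. The local empirical process and its Gaussian counterpart are
$$L_n(f;x,h)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f_{x,h}(U_i)-\int f_{x,h}\Big),\qquad \tilde W_n(f;x,h)=\frac1{\sqrt n}\sum_{i=1}^nW_i(f_{x,h}).$$

Given a point $x$ and bandwidths $h_n$, write $a_n=|h_n|$. The following conditions need only hold for large $n$.

(A.i) The entries of $h_n$ are nonincreasing in $n$, and $a_n\to0$.

(A.ii) $na_n$ is nondecreasing, and $na_n/LLn\to\infty$.

(A.iii) $(x,h_n)$ is a window.

Our conditions on the index class $\mathcal F$ are these.

(F.i) $\mathcal F$ is a uniformly bounded class of Borel functions vanishing outside $J$. Each of them is the pointwise limit of a sequence from a fixed countable subclass.

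(F.ii) $\mathcal F$ is a Donsker class for the uniform distribution on $J$.

(F.iii) If $f\in\mathcal F$ and $h$ is a bandwidth, then $f\circ h^{-1}\in\mathcal F$.

Put $\sigma=\sup_{f\in\mathcal F}\|f\|_2$. Using versions of the Gaussian processes that are $L^2$-continuous on $\mathcal F$, define
$$\Delta=\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\frac{|L_n(f;x,h_n)-\tilde W_n(f;x,h_n)|}{\sqrt{LLn}}.\tag{1.1}$$
Under (A) and (F), Theorem 1.2 of Einmahl and Mason (1997) gives a coupling, depending on $x$, $(h_n)$ and $\mathcal F$, for which $\Delta=0$ almost surely.

For $0\le\beta\le\infty$ set
$$\theta(\beta)=\min\{1,(d-2-\beta)_+\}.\tag{1.2}$$
Our lower bound uses only the bandwidths
$$h_n(w)=\operatorname{diag}(a_n^{w_1},\dots,a_n^{w_d}),\qquad w_i>0,\quad w_1+\dots+w_d=1.$$
Let $\mu$ be normalized Lebesgue measure on the set $\Theta$ of all pairs $(x,w)$ with $x\in(0,1)^d$ and $w$ as above.

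**Theorem 1.1** *Let $a_n\searrow0$ satisfy (A.ii), and put $\beta=\limsup\log(na_n)/LLn$. Let $f$ be a bounded Borel function vanishing outside $J$. For every coupling and for $\mu$-almost every $(x,w)$, with probability one*
$$\limsup_{n\to\infty}\frac{L_n(f;x,h_n(w))-\tilde W_n(f;x,h_n(w))}{\sqrt{LLn}}\ \ge\ 2\|f\|_2\sqrt{\theta(\beta)}.\tag{1.3}$$

The next result shows that the constant is the right one.

**Theorem 1.2** *There is a coupling, depending only on $d$, with the following property. Assume (A) and (F), and put $\beta=\liminf\log(na_n)/LLn$. If $d=2$, assume also that $\beta>0$. Then with probability one*
$$\Delta\le2\sigma\sqrt{\theta(\beta)}.\tag{1.4}$$
*If instead $(U_i)$ and $(W_i)$ are independent, then (A) and (F) imply $\Delta\le2\sigma$ with probability one.*

The null sets may depend on $x$, $(h_n)$ and $\mathcal F$. Combining the two theorems gives the following.

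**Corollary 1.1** *Assume (F) and let $\beta>0$. Consider all $x$ and $(h_n)$ which satisfy (A) with $a_n=(Ln)^\beta/n$ for large $n$. The smallest $c$ for which some coupling gives $\Delta\le c$ almost surely for each of them is $2\sigma\sqrt{\theta(\beta)}$.*

Thus, if $\sigma>0$, one coupling delivers the conclusion $\Delta=0$ for all these points and bandwidths exactly when $\beta\ge d-2$. When $\beta\le d-3$, no coupling improves on a Gaussian sequence that is independent of the data.

**Example 1.** The indicators of the closed axis-parallel rectangles in $J$ satisfy (F) with $\sigma=1$. If $d=4$ and the windows contain $\log n$ observations on average, the optimal constant is $2$. If they contain $(\log n)^2$ observations, it is $0$.

**Example 2.** Let $f$ be a product kernel whose factors are continuous, of bounded variation and zero outside $[-\frac12,\frac12]$. The functions $f\circ h^{-1}$ form a class with polynomial uniform covering numbers, so (F) holds. Here $L_n(f;x,h_n)$ is $\sqrt{na_n}$ times the centered kernel density estimator at $x$. For $d=3$ and $0<\beta\le1$ the optimal constant is $2\|f\|_2\sqrt{1-\beta}$.

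For approximation in mean square the threshold can be located more precisely.

**Theorem 1.3** *Let $a_n\to0$ and let $f\in L^2(J)$ be nonzero. There exist couplings, one for each $n$, such that*
$$\sup E\big(L_n(f;x,h)-\tilde W_n(f;x,h)\big)^2\to0,\tag{1.5}$$
*the supremum being over all windows with $|h|=a_n$, if and only if $na_n/(Ln)^{d-2}\to\infty$.*

**Remark 1.1** The exponent $d-2$ comes from a count. When $na_n$ is a power of $\log n$, there are about $(\log n)^{d-1}/a_n$ essentially different windows, and each carries its own Gaussian variable. At this resolution the sample contains only about $n\log n$ bits. Our upper bounds show that there is no further obstruction.

**Remark 1.2** The constructions of Komlós, Major and Tusnády (1975) in one dimension and of Tusnády (1977) in two treat all intervals or rectangles at once. In higher dimensions, Rio (1994) and Cattaneo and Yu (2024) obtain approximations for kernel estimators that are uniform in $x$. They use one nested sequence of partitions, which suits one shape of window.

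Lower bounds for multivariate empirical processes go back to Beck (1985). The closest result known to us is due to Huang, Lin, Wang and Pang (2026). Using hyperbolic Haar functions, they prove a lower bound of order $(\log n)^{d-3/2}$ for the $L^2$ error in approximating the unnormalized empirical distribution function. That order corresponds to the same critical volume $(\log n)^{d-2}/n$, and they also use a count of point configurations. Their bounds concern global norms at one sample size. They do not give an almost sure statement at a fixed point, or its constant.

Section 2 contains a coupling inequality for Haar coefficients which remains effective when there are more coefficients than observations. In Section 3 we first prove Theorem 1.1 by a counting argument. For Theorem 1.2 we start from independent sequences and couple a coefficient only after the error near it has become dangerously large. This happens rarely enough for the coupling inequality to apply. Intervening only at nearly violated constraints is an idea familiar from Beck (1991) and Lovett and Meka (2015).

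## 2. A COUPLING INEQUALITY FOR HAAR COEFFICIENTS

A *box* is a product $R\subset I$ of half-open dyadic intervals. If its side lengths are $2^{-r_1},\dots,2^{-r_d}$, its *shape* is $r$ and its *level* is $\operatorname{lev}R=\sum r_i$. Its volume is denoted by $|R|$.

Let $\mathcal H$ be the orthonormal tensor product Haar basis of $L^2(I)$ with the function $1$ removed. Each $\psi\in\mathcal H$ has integral zero, and $|\psi|=|R_\psi|^{-1/2}1_{R_\psi}$ for some box $R_\psi$. At most $2^d$ functions share a box.

Join two dyadic intervals if one is a half of the other, or if they are adjacent and equally long. For two boxes, let $\operatorname{dist}$ be the largest graph distance between corresponding sides. Put
$$\mathcal H(Q,b)=\{\psi\in\mathcal H:\operatorname{dist}(R_\psi,Q)\le b\}.$$
This set has at most $2^d6^{db}$ elements, and each of them satisfies $2^{-db}\le|R_\psi|/|Q|\le2^{db}$. Let $Q(x,h)$ be the box containing $x$ whose $i$-th side length lies in $(h_{ii}/2,h_{ii}]$ for every $i$.

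**Lemma 2.1** *For $f\in L^2(J)$ and $\delta>0$ there is an integer $b$ such that, for every window with $|h|<2^{-db}$, the function $f_{x,h}$ is within $L^2$ distance $\delta$ of the span of $\mathcal H(Q(x,h),b)$.*

**Proof.** Let $\Pi_b$ be the projection onto the span of all tensor Haar functions whose boxes are within distance $b$ of $Q=Q(x,h)$. The function $1$ is not among them if $|h|<2^{-db}$. We show that $\|f_{x,h}-\Pi_bf_{x,h}\|_2\to0$ as $b\to\infty$, uniformly over windows. The functions $f$ with this property form a closed subspace, and $\Pi_b$ is a tensor product. It therefore suffices to treat the indicator of an interval in one dimension.

In that case $f_{x,h}=h^{-1/2}1_{[u,v]}$, where $u$ and $v$ are within $h/2<|Q|$ of $x$. The coefficient of a Haar function with interval $R$ vanishes unless $R$ contains $u$ or $v$. If the levels of such an $R$ and of $Q$ differ by $t$, then $\operatorname{dist}(R,Q)\le t+1$ and the squared coefficient is at most $2^{1-t}$. There are at most four such functions for each $t$. The squared error is thus at most $8\sum_{t\ge b}2^{-t}$. ∎

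For an integer $m\ge0$ write $\langle Q\rangle_m=1+(\operatorname{lev}Q-m)_+$. For $0\le l\le m$ we have
$$\#\{R\supset Q:\operatorname{lev}R=l\}\le(m+1)^{d-2}(1+m-l)\langle Q\rangle_m.\tag{2.1}$$
Indeed, $R$ is determined by $r_1,\dots,r_{d-1}$. The first $d-2$ of these take at most $m+1$ values each, and the last takes at most $1+(\operatorname{lev}Q-l)_+$ values.

We write $\mathrm{Ent}$ for differential entropy and $\mathrm{KL}(Y|Y')$ for the relative entropy of the law of $Y$ with respect to that of $Y'$. Their elementary properties can be found in Cover and Thomas (2006). We shall use the variational inequality
$$\mathrm{KL}(Y|Y')\ge E\varphi(Y)-\log Ee^{\varphi(Y')}.\tag{2.2}$$

The following fact is the one-dimensional transportation inequality of Talagrand (1996), applied conditionally and summed by the chain rule, as in his paper.

**Fact 2.1** *Let $(Y_1,\dots,Y_\nu)$ have a positive continuous density. Put $G_i=\Phi^{-1}(F_i(Y_i))$, where $F_i$ is the conditional distribution function of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Then the $G_i$ are independent standard normal variables, and for every $k\le\nu$*
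$$\sum_{i\le k}E(Y_i-G_i)^2\le2\,\mathrm{KL}\big((Y_i)_{i\le k}\,\big|\,(G_i)_{i\le k}\big).$$

Here is the main result of this section. In it and its proof, $C$ denotes constants depending only on $d$.

**Proposition 2.1** *Let $N\ge1$ and $0<\eta\le1/8$, and let $\mathcal S\subset\mathcal H$ consist of functions with $\operatorname{lev}R_\psi\le m$. Suppose that a Borel set $B\subset I$ satisfies*
$$|B\cap R_\psi|\le\eta|R_\psi|\quad\text{for all }\psi\in\mathcal S,\tag{2.3}$$
$$\sum_{\psi\in\mathcal S,\ R_\psi\supset Q}\frac1{N|R_\psi|}\le\eta\langle Q\rangle_m\quad\text{for all boxes }Q\not\subset B.\tag{2.4}$$
*Then the variables $Z_\psi=N^{-1/2}\sum_{i\le N}\psi(U_i)$ can be coupled with independent standard normal variables $G_\psi$ so that*
$$\max_{\psi\in\mathcal S}E(Z_\psi-G_\psi)^2\le C\eta^{1/3}.\tag{2.5}$$

General Wasserstein bounds, such as those of Zhai (2018) and Bonis (2020), are effective for these vectors only if $\#\mathcal S=o(N)$. In Theorem 1.3 this would require $na_n/(Ln)^{d-1}\to\infty$. For other couplings that control all coordinates simultaneously, see Ruan (2026).

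We estimate the information carried by one observation at a time, as in successive decoding for Gaussian channels; compare also Lapidoth (1996). Mutual information and Talagrand's inequality were combined to obtain normal approximations by Reeves (2017).

**Proof.** Put $s=\eta^{-1/3}$ and $\rho=s/N$. Taking $Q=R_\psi$ in (2.4) gives $\rho\le s\eta\le1/4$. Fix any subset $S\subset\mathcal S$, with $\nu$ elements, and set
$$\phi(x)=(\psi(x))_{\psi\in S},\qquad K(x,y)=\phi(x)\cdot\phi(y),\qquad\Xi(x)=\int K(x,y)^2\big(e^{\rho|K(x,y)|}-1\big)dy.$$

*Step 1.* We claim that
$$\int_{I\setminus B}\Xi(x)\,dx\le Cs\eta\nu.\tag{2.6}$$
For almost all $(x,y)$ there is a smallest box $Q_{xy}$ containing both points, and
$$|K(x,y)|\le\sum_{\psi\in S}|R_\psi|^{-1}1\{x,y\in R_\psi\}.$$
If $x\notin B$, then (2.4) gives $\rho|K(x,y)|\le s\eta\langle Q_{xy}\rangle_m$.

If $x$ and $y$ are independent and uniform in a box $Q$, then $\operatorname{lev}Q_{xy}=\operatorname{lev}Q+\zeta$. Here $\zeta$ is a sum of $d$ independent variables $\zeta_i$ with $P(\zeta_i\ge t)=2^{-t}$, $t=0,1,\dots$. Write $R=R_\psi$ and $R'=R_{\psi'}$. Expanding the square, we bound the left side of (2.6) by
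$$2\sum_{\psi\in S}\ \sum_{\substack{\psi'\in\mathcal H,\ R\cap R'\ne\emptyset\\ \operatorname{lev}R'\le\operatorname{lev}R}}\frac{|R\cap R'|^2}{|R||R'|}\,E\Big(e^{s\eta(1+(\operatorname{lev}(R\cap R')+\zeta-m)_+)}-1\Big).$$
Let $r,r'$ be the shapes of $R,R'$ and put $a=\sum_i(r_i-r_i')_+$. Then $|R\cap R'|=2^{-a}|R'|$, so $\operatorname{lev}(R\cap R')\le m+a$. Since $\sum_i(r_i'-r_i)_+\le a$, at most $(2a+1)^d$ shapes $r'$ correspond to given $r$ and $a$. The ratios $|R\cap R'|/|R|$ add up to one over the boxes $R'$ of one shape. Hence the last display is at most
$$2^{d+1}\nu\sum_{a\ge0}(2a+1)^d2^{-a}E\big(e^{s\eta(1+a+\zeta)}-1\big).$$
As $e^{s\eta t}-1\le s\eta te^{t/4}$ and $1/4<\log2$, this proves (2.6).

*Step 2.* Let $\Gamma=(\Gamma_\psi)_{\psi\in\mathcal S}$ be a standard normal vector independent of the sample. For $0\le j\le N$ put
$$T_j=(\Gamma_\psi)_{\psi\in S}+\sqrt\rho\sum_{i\le j}\phi(U_i),\qquad v_j=1+j\rho.$$
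Computing the mutual information of $U_j$ and $T_j$ in two ways gives
$$\mathrm{Ent}(T_j)-\mathrm{Ent}(T_{j-1})=\int\mathrm{KL}\big(T_{j-1}+\sqrt\rho\,\phi(x)\,\big|\,T_j\big)dx.\tag{2.7}$$
Apply (2.2) with $\varphi(z)=\lambda\phi(x)\cdot z$ and $\lambda=\sqrt\rho/v_j$. The integrand in (2.7) is at least
$$\Big(\lambda\sqrt\rho-\frac{\lambda^2}2\Big)K(x,x)-j\log\int e^{\lambda\sqrt\rho K(x,y)}dy.$$
We have $\int K(x,y)dy=0$, $\int K(x,y)^2dy=K(x,x)$ and $e^u\le1+u+\frac12u^2e^{|u|}$. The logarithm is therefore at most $\frac12\lambda^2\rho(K(x,x)+\Xi(x))$, and the integrand is at least
$$\frac\rho{2v_j}\big(K(x,x)-\Xi(x)\big).$$
Use this bound outside $B$ and the bound zero on $B$. By (2.3), $\int_BK(x,x)dx\le\eta\nu$. Together with (2.6), this shows that (2.7) is at least $\nu(1-Cs\eta)\rho/(2v_j)$.

Now put $Y_\psi=(\Gamma_\psi+\sqrt sZ_\psi)/\sqrt{1+s}$ for $\psi\in\mathcal S$. This vector has identity covariance. The sum $\sum_{j=1}^N\rho/v_j$ lies between $\log(1+s)-\rho$ and $\log(1+s)$. Consequently
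$$\begin{aligned}\mathrm{KL}\big((Y_\psi)_{\psi\in S}\,\big|\,(\Gamma_\psi)_{\psi\in S}\big)&=\frac\nu2\log(1+s)-\mathrm{Ent}(T_N)+\mathrm{Ent}(T_0)\\&\le\frac\nu2\big(\rho+Cs\eta\log(1+s)\big)\le C\eta^{1/3}\nu.\end{aligned}\tag{2.8}$$

*Step 3.* For each ordering of $\mathcal S$, Fact 2.1 produces a standard normal vector $G$. Since (2.8) holds for all subsets, the sum of $E(Y_\psi-G_\psi)^2$ over the first $k$ indices is at most $C\eta^{1/3}k$, for every $k$.

Given a probability vector $(p_\psi)$, order $\mathcal S$ by decreasing $p_\psi$. Summation by parts yields $\sum p_\psi E(Y_\psi-G_\psi)^2\le C\eta^{1/3}$. By the minimax theorem for finite games, there is a random ordering, independent of everything else, for which $E(Y_\psi-G_\psi)^2\le C\eta^{1/3}$ for all $\psi$. The resulting $G$ is still standard normal. Finally,
$$E(Y_\psi-Z_\psi)^2=2\big(1-\sqrt{s/(1+s)}\big)\le2/s,$$
and (2.5) follows. ∎

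## 3. PROOFS OF MAIN RESULTS

Set $c_n=\sqrt{nLLn}$ and
$$D_n(g)=\sum_{i\le n}\Big(g(U_i)-\int g-W_i(g)\Big),$$
so that $L_n(f;x,h)-\tilde W_n(f;x,h)=D_n(f_{x,h})/\sqrt n$.

Suppose that $0\le u\le v$, $(v-u)\|g\|_2^2\le\varepsilon^2n$ and $\|g\|_\infty^2\le\varepsilon^2n/LLn$. Apply Bernstein's inequality to the empirical part and the normal tail bound to the Gaussian part. Under any coupling this gives
$$P\big(|D_v(g)-D_u(g)|>9\varepsilon c_n\big)\le4(Ln)^{-3}.\tag{3.1}$$
We shall use (3.1) only for functions with $\|g\|_\infty^2=O(1/a_n)$. For these, (A.ii) ensures the condition on $\|g\|_\infty$ when $n$ is large.

The next lemma uses the coloring argument of Janson (2004).

**Lemma 3.1** *Let $(\xi_\alpha)$ be a finite family of $\{0,1\}$-valued variables with $E\xi_\alpha\ge p$. Suppose that it splits into $\chi$ subfamilies, each consisting of independent variables. If $0\le t_\alpha\le\tau$ and $y>0$, then*
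$$P\Big(\sum t_\alpha\xi_\alpha\le\frac p2\sum t_\alpha-y\Big)\le e^{-y/(\chi\tau)}.$$

**Proof.** For $0\le u\le1$ we have $Ee^{u(p/2-\xi_\alpha)}\le1$. Hölder's inequality over the subfamilies gives $E\exp\big((\chi\tau)^{-1}\sum t_\alpha(p/2-\xi_\alpha)\big)\le1$. Now use Markov's inequality. ∎

**Proof of Theorem 1.1.** We may assume that $\|f\|_2=1$ and $\theta(\beta)>0$. Then $\beta<d-2$ and $\log(1/a_n)\sim Ln$. Fix $0<s_0<s_1<s_2<\theta(\beta)$ and $0<\delta<1/2$, and take $b$ from Lemma 2.1. In this proof $C$ may depend on these choices, and $n$ is large.

*Step 1. Discretization.* For every box $Q$ fix a $\delta$-net $\mathcal N(Q)$, with at most $C$ elements, of the unit sphere of the span of $\mathcal H(Q,b)$. A *label* at time $n$ is a pair $(Q,g)$ with $2^{-d}a_n<|Q|\le a_n$ and $g\in\mathcal N(Q)$. There are at most $Cn(Ln)^{d-1}$ labels.

Assign to $\vartheta=(x,w)$ the label $(Q,g_{n,\vartheta})$, where $Q=Q(x,h_n(w))$ and $g_{n,\vartheta}$ is the first element of $\mathcal N(Q)$ nearest to $f_{x,h_n(w)}$. For each $\vartheta$, Lemma 2.1 shows that eventually
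$$\|f_{x,h_n(w)}-g_{n,\vartheta}\|_2\le3\delta.\tag{3.2}$$
A label confines $x$ to $Q$ and each $w_i$ to an interval of length $1/\log_2(1/a_n)$. The set of parameters with a given label, which we call a *cell*, therefore has measure at most
$$\tau_n=Ca_n(Ln)^{1-d}.$$

Join two labels if their boxes are within distance $4b$. This graph has bounded degree, so it can be properly colored with $C$ colors. Labels of one color have orthogonal functions $g$.

If, in addition, their boxes have the same shape, these functions have disjoint supports. To see this, let $Q,Q'$ have the same shape, and let $R,R'$ be intersecting boxes within distance $b$ of $Q,Q'$ respectively. Corresponding sides of $R$ and $R'$ are nested, with levels differing by at most $2b$. Hence $\operatorname{dist}(Q,Q')\le4b$.

Thus the labels split into $C$ classes of orthogonal functions, and also into $C(Ln)^{d-1}$ classes of disjointly supported functions.

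*Step 2. Two estimates involving one sequence each.* Put
$$z_n=\sqrt{s_0LLn},\qquad p_n=(Ln)^{-s_1/2},\qquad y_n=(Ln)^{-s_2},$$
$$\Theta_n^+=\Big\{\vartheta:\sum_{i\le n}g_{n,\vartheta}(U_i)>z_n\sqrt n\Big\},\qquad\Theta_n^-=\Big\{\vartheta:\sum_{i\le n}W_i(g_{n,\vartheta})<-z_n\sqrt n\Big\}.$$
For every nonrandom Borel set $A\subset\Theta$ we claim that
$$P\Big(\mu(A\cap\Theta_n^-)\le\frac{p_n}2\mu(A)-y_n\Big)\le\exp\Big(-\frac{y_n(Ln)^{d-1}}{Ca_n}\Big),\tag{3.3}$$
$$P\Big(\mu(A\cap\Theta_n^+)\le\frac{p_n}2\mu(A)-y_n\Big)\le3\sqrt n\exp\Big(-\frac{y_n}{Ca_n}\Big).\tag{3.4}$$
Since $\Phi(-z_n)\ge p_n$, (3.3) follows from Lemma 3.1 with $\chi=C$. The weights are the measures of the intersections of $A$ with the cells.

For (3.4), replace the sample by a Poisson process of intensity $n$ on $I$. Let $T$ be $n^{-1/2}$ times the sum of $g$ over its points. Since $\int g=0$, $\int g^2=1$ and $z_n\|g\|_\infty/\sqrt n\to0$, we have for each real $\lambda$
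$$\log Ee^{\lambda z_nT}=n\int\big(e^{\lambda z_ng/\sqrt n}-1\big)=\big(\tfrac12\lambda^2+o(1)\big)z_n^2,$$
uniformly over labels. The Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6) gives $P(T>z_n)\ge\exp(-(\frac12+o(1))z_n^2)\ge p_n$. Apply Lemma 3.1 with $\chi=C(Ln)^{d-1}$. Then condition on the process having exactly $n$ points, an event of probability at least $1/(3\sqrt n)$. This proves (3.4).

*Step 3. Counting.* Let $n_j=[\exp(j^{1/s_1})]$ for $j\ge j_0$, where $j_0$ is large. Let $\mathcal A_j$ be the nonrandom collection of all sets $\bigcap_{j_0\le i<j}A_i$, where $A_i$ is a union of cells at time $n_i$. Because $s_1<1$, the ratio $n_j/n_{j-1}$ grows faster than every power of $j$. Hence, for every $k$,
$$\log\#\mathcal A_j\le Cjn_{j-1}(Ln_{j-1})^{d-1}=o\big(n_j(Ln_j)^{-k}\big).$$
It follows that the bounds (3.4), with $n=n_j$, have a finite sum over all $j$ and all $A\in\mathcal A_j$.

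At time $n$, all the functions $g$ are constant on the cubes of a dyadic grid of mesh at least $a_n/C$. So $\Theta_n^+$ has at most $(C/a_n)^{dn}\le\exp(CnLn)$ possible values. The exponent in (3.3) has absolute value at least
$$n(Ln)^{d-1-\beta-s_2-o(1)},\qquad\text{and}\quad d-1-\beta-s_2>1.$$
Thus the bounds (3.3) have a finite sum over all $j$ and all intersections of a member of $\mathcal A_j$ with a possible value of $\Theta_{n_j}^+$.

By the Borel–Cantelli lemma, whatever the coupling, with probability one
$$\mu(A\cap\Theta_{n_j}^+\cap\Theta_{n_j}^-)\ge\tfrac14p_{n_j}^2\mu(A)-2y_{n_j}\quad\text{for all large }j\text{ and all }A\in\mathcal A_j.\tag{3.5}$$

*Step 4. Conclusion.* Fix $k\ge j_0$. Let $E_j$ be the set of parameters lying in none of the sets $\Theta_{n_i}^+\cap\Theta_{n_i}^-$ with $k\le i<j$. Then $E_j\in\mathcal A_j$, and (3.5) gives, for large $j$,
$$\mu(E_j)-\mu(E_{j+1})\ge\tfrac14p_{n_j}^2\mu(E_j)-2y_{n_j}.$$
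Since $p_{n_j}^2\sim1/j$ and $\sum y_{n_j}<\infty$, the decreasing sequence $\mu(E_j)$ must tend to zero.

This holds for every $k$. By Fubini's theorem, for almost every $\vartheta$ we have, with probability one, $\vartheta\in\Theta_{n_j}^+\cap\Theta_{n_j}^-$ infinitely often. For these $j$,
$$D_{n_j}(g_{n_j,\vartheta})>2\sqrt{s_0}\,c_{n_j}.$$
By (3.1), (3.2) and the Borel–Cantelli lemma, replacing $g_{n_j,\vartheta}$ by $f_{x,h_{n_j}(w)}$ eventually changes the left side by at most $27\delta c_{n_j}$. Let $\delta\to0$ and $s_0\to\theta(\beta)$ along sequences to obtain (1.3). ∎

We turn to the construction for Theorem 1.2. Let $(W_i')$ be independent Brownian motions that are independent of $(U_i)$. Define $D_n'$ like $D_n$, with $W_i'$ in place of $W_i$.

**Lemma 3.2** *Let $\psi_1,\dots,\psi_\nu\in\mathcal H$ be distinct. Let $u_i\le v_i$ be positive integers with $v_i|R_{\psi_i}|\ge\kappa$. If $0<\varepsilon<1$, $y>0$ and $\omega:=\sqrt{\nu y/\kappa}\le1$, then*
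$$P\Big(\sum_{i\le\nu}D'_{u_i}(\psi_i)^2/v_i>4y\Big)\le(3/\varepsilon)^\nu e^{-y(1-2\varepsilon-\omega)}.$$

**Proof.** Put $V=(D'_{u_i}(\psi_i)/\sqrt{v_i})_{i\le\nu}$ and let $e$ be a unit vector. The empirical and Gaussian parts of $e\cdot V$ are independent. By orthonormality, each has variance at most one. The empirical part is a sum of independent centered terms bounded by $\sqrt{\nu/\kappa}$. Since $\exp(u)\le1+u+\frac12(1+\omega)u^2$ for $|u|\le\omega$, we get
$$E\exp(\sqrt y\,e\cdot V)\le\exp(y(1+\omega)).$$
The unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^\nu$ points. If $|V|^2>4y$, then $e\cdot V>2(1-\varepsilon)\sqrt y$ for one of them. Markov's inequality completes the proof. ∎

**The coupling.** Fix a large integer $t_0$, depending only on $d$, and set
$$N_k=\lceil t_k/LLt_k\rceil,\qquad t_{k+1}=t_k+N_k,\qquad\mathbb T=\{t_0,t_1,\dots\}.$$
An interval $[s,t]$ contains at most $1+2LLt\cdot\log(t/s)$ points of $\mathbb T$.

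For $t\in\mathbb T$ put $\Lambda(t)=\exp((LLt)^{3/4})$. Let $m(t)$ be the largest integer with $t2^{-m(t)}\ge\Lambda(t)$. Let $b(t)$ be the largest integer with $2^d6^{2db(t)}\le(LLt)^{1/4}$. Both are nondecreasing and tend to infinity. Define the threshold
$$y_t(\psi)=\big((d-2)LLt-\log(t|R_\psi|)\big)_++(LLt)^{3/4}.$$
We say that $\psi$ *signals* at $t\in\mathbb T$ if $\operatorname{lev}R_\psi\le m(t)$ and
$$\sum_{\psi'\in\mathcal H(R_\psi,b(t))}\ \max_{u\in\mathbb T\cap[t/LLt,\,t]}D'_u(\psi')^2>4t\,y_t(\psi).\tag{3.6}$$
We say that $\psi$ is *marked* at $t$ if it signals at some point of $\mathbb T\cap[t_0,t]$.

Put $\eta_k=1/LLt_k$. Call a box $Q$ *overloaded* at $t_k$ if
$$\sum_{\psi\text{ marked at }t_k,\ R_\psi\supset Q}\frac1{N_k|R_\psi|}>\eta_k\langle Q\rangle_{m(t_k)}.\tag{3.7}$$
Let $B_k$ be the union of the overloaded boxes. Let $\mathcal S_k$ be the set of functions $\psi$ that are marked at $t_k$ and satisfy $|B_k\cap R_\psi|\le\eta_k|R_\psi|$. It depends only on $(U_i,W_i')_{i\le t_k}$, it has finitely many possible values, and it always satisfies the hypotheses of Proposition 2.1.

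For each possible value of $\mathcal S_k$ fix a coupling as in that proposition. Apply it to
$$Z_{k,\psi}=N_k^{-1/2}\sum_{t_k<i\le t_{k+1}}\psi(U_i),\qquad\psi\in\mathcal S_k,$$
generating $(G_{k,\psi})$ from its conditional law by means of a fresh uniform variable. Set $W_i=W_i'$ for $i\le t_0$. For $t_k<i\le t_{k+1}$ set
$$W_i(g)=W_i'(g)+\sum_{\psi\in\mathcal S_k}\Big(\int g\psi\Big)\Big(\frac{G_{k,\psi}}{\sqrt{N_k}}-\frac1{N_k}\sum_{t_k<l\le t_{k+1}}W_l'(\psi)\Big).\tag{3.8}$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $(U_i,W_i')_{i\le t_k}$ and the uniform variables used in earlier blocks. Given $\mathcal G_k$, the vector $(G_{k,\psi})$ is standard normal and independent of the $W_i'$ in the current block. Formula (3.8) thus replaces finitely many orthonormal coordinates of a Gaussian family by an independent copy. Hence, given $\mathcal G_k$, the $W_i$ of this block are independent Brownian motions. The earlier $W_i$ are $\mathcal G_k$-measurable, so we have defined a coupling.

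The next lemma shows that a marked function is rarely left out of $\mathcal S_k$.

**Lemma 3.3** *For all large $k$ and all $\psi\in\mathcal H$,*
$$P(\psi\text{ is marked at }t_k,\ \psi\notin\mathcal S_k)\le(Lt_k)^{-3}.$$

**Proof.** Write $t=t_k$, $\ell=LLt$, $\Lambda=\Lambda(t)$, $m=m(t)$ and $p=[\ell]$. Constants depend only on $d$. Call $\psi$ *small* if $\Lambda\le t|R_\psi|\le(Lt)^{d+1}$, and put $\pi(\psi)=\Lambda^{1/2}e^{-y_t(\psi)}$.

*Step 1.* Let $\psi_1,\dots,\psi_j$, with $j\le p$, be small functions whose boxes are at mutual distances greater than $2b(t)$. We claim that
$$P(\psi_1,\dots,\psi_j\text{ are all marked at }t)\le\prod_{i\le j}\pi(\psi_i).\tag{3.9}$$
If $\psi_i$ signals at $t_i'\le t$, then $t_i'\ge1/|R_{\psi_i}|\ge t(Lt)^{-d-1}$. Hence $LLt_i'=\ell-o(1)$ and $y_{t_i'}(\psi_i)\ge y_t(\psi_i)-1$. All times occurring in the corresponding events (3.6) lie in $\mathbb T\cap[t(Lt)^{-d-2},t]$, which has at most $\ell^3$ points.

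The sets $\mathcal H(R_{\psi_i},b(t_i'))$ are disjoint and contain $\nu\le j\ell^{1/4}$ functions in total. Each member $\psi'$ of the $i$-th set satisfies $t_i'|R_{\psi'}|\ge\Lambda/\ell$. There are at most $\ell^{3j(1+\ell^{1/4})}$ choices for the times $t_i'$ and for the times attaining the maxima in (3.6). For each choice, divide the $i$-th inequality by $t_i'$, add, and apply Lemma 3.2 with
$$y=\sum_{i\le j}(y_t(\psi_i)-1)\le dj\ell,\qquad\varepsilon=1/\ell,\qquad\kappa=\Lambda/\ell.$$
Here $2\varepsilon y\le2dj$. Also $\omega y\le1$, since $\Lambda$ exceeds every fixed power of $\ell$. The probability in (3.9) is therefore at most
$$\prod_{i\le j}\exp\big(-y_t(\psi_i)+C\ell^{1/4}\log\ell\big),$$
which proves the claim.

*Step 2.* Fix a box $Q$. Give each small $\psi$ with $R_\psi\supset Q$ the weight $q_\psi=1/(t|R_\psi|)\le1/\Lambda$. Let $X$ be the total weight of those that are marked at $t$. The definition of $y_t$ gives
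$$q_\psi\pi(\psi)\le\Lambda^{-1/2}(Lt)^{2-d}.$$
Small functions have levels between $m-C\ell$ and $m$, and $m+1\le2Lt$. So (2.1) yields
$$\Sigma:=\sum q_\psi\pi(\psi)\le C\ell^2\Lambda^{-1/2}\langle Q\rangle_m.$$

Expand $EX^p$ as a sum over $p$-tuples. Call an entry *new* if its box is farther than $2b(t)$ from the boxes of all earlier entries, and apply (3.9) to the new entries. Given the earlier entries, at most $p\ell^{1/4}$ choices of the next entry fail to be new. Summing from the last entry to the first, we obtain
$$EX^p\le\big(\Sigma+p\ell^{1/4}/\Lambda\big)^p\le\big(\Lambda^{-1/3}\langle Q\rangle_m\big)^p.$$
Hence $P(X>\Lambda^{-1/6}\langle Q\rangle_m)\le\Lambda^{-p/6}$.

At most $2^d(m+1)^d$ functions occur in (3.7), and those that are not small have $t|R_\psi|>(Lt)^{d+1}$. The left side of (3.7) is thus at most $\ell(X+C/Lt)$. For large $k$ it follows that
$$P(Q\text{ is overloaded})\le\Lambda^{-p/6}.$$

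*Step 3.* If an overloaded box has a side shorter than $2^{-m}$, enlarge that side to length $2^{-m}$. This preserves the left side of (3.7) and does not increase the right side. So only $(m+1)^d$ shapes matter, and $P(x\in B_k)\le(m+1)^d\Lambda^{-p/6}$ for every $x$. By Markov's inequality,
$$P\big(|B_k\cap R_\psi|>\eta_k|R_\psi|\big)\le\ell(m+1)^d\Lambda^{-p/6}.$$
As $p\log\Lambda\sim\ell^{7/4}$, this is eventually at most $(Lt)^{-3}$. ∎

**Proposition 3.1** *Let $x$, $(h_n)$ and $\beta$ be as in Theorem 1.2, and put $\theta=\theta(\beta)$. Let $f$ be a bounded Borel function vanishing outside $J$, and let $0<\delta<1$. For the coupling (3.8),*
$$P\Big(|D_n(f_{x,h_n})|>\big(\|f\|_2(2\sqrt{\theta+\delta}+19\delta)+9\delta\big)c_n\Big)=O\big((Ln)^{-1-\delta/2}\big).\tag{3.10}$$
*Under (A) alone, the same bound holds for $D_n'$ with $\theta$ replaced by $1$.*

**Proof.** Write $\ell=LLn$. Take $b$ from Lemma 2.1 and put $\mathcal C=\mathcal H(Q(x,h_n),b)$. Let $g$ be the projection of $f_{x,h_n}$ onto the span of $\mathcal C$. By (3.1), outside an event of probability at most $4(Ln)^{-3}$,
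$$|D_n(f_{x,h_n})|\le|D_n(g)|+9\delta c_n\le\|f\|_2\Big(\sum_{\psi\in\mathcal C}D_n(\psi)^2\Big)^{1/2}+9\delta c_n.\tag{3.11}$$

Put $\varepsilon=\delta(2^d6^{db})^{-1/2}$. Let $s$ be the last point of $\mathbb T$ not exceeding $\varepsilon^2n$, and let $\mathbb T_n=\mathbb T\cap[s,n]$. Then $s\sim\varepsilon^2n$ and $\#\mathbb T_n=O(\ell)$. Moreover, $N_k\le2n/\ell$ whenever $t_k\in\mathbb T_n$. Set $\xi_{k,\psi}=Z_{k,\psi}-G_{k,\psi}$ if $\psi\in\mathcal S_k$, and $\xi_{k,\psi}=0$ otherwise.

Outside an event of probability $O((Ln)^{-2})$, the following statements hold for all $\psi\in\mathcal C$.

(a) $|D_s(\psi)|\le9\varepsilon c_n$, and $|D_v(\psi)-D_u(\psi)|\le9\varepsilon c_n$ for consecutive points $u,v$ of $\mathbb T_n\cup\{n\}$.

(b) If $\psi$ is marked at $t_k\in\mathbb T_n$, then $\psi\in\mathcal S_k$.

(c) $\sum_{t_k\in\mathbb T_n}\sqrt{N_k}\,|\xi_{k,\psi}|\le\varepsilon c_n$.

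Statement (a) follows from (3.1), and (b) from Lemma 3.3. To prove (c), note that $\psi\in\mathcal S_k$ implies $N_k|R_\psi|\ge1$. The summands of $Z_{k,\psi}$ are then bounded by one and have total variance one. Thus $E(e^{2\lambda|\xi_{k,\psi}|}\mid\mathcal G_k)\le C_\lambda$ for each $\lambda>0$. Using $e^u\le1+ue^u$, the Cauchy–Schwarz inequality and (2.5), we get
$$E\big(e^{\lambda|\xi_{k,\psi}|}\mid\mathcal G_k\big)\le1+C_\lambda'\eta_k^{1/6}.$$
Successive conditioning, with $\lambda=6/\varepsilon$, gives
$$P\Big(\sum_{t_k\in\mathbb T_n}|\xi_{k,\psi}|>\varepsilon\ell/2\Big)\le e^{-3\ell+o(\ell)},$$
and (c) follows.

If $\psi\in\mathcal C$ is marked at $s$, put $V_\psi=0$. Otherwise let $u_\psi$ be the last point of $\mathbb T_n$ at which $\psi$ is unmarked, and put $V_\psi=D'_{u_\psi}(\psi)$. By (3.8), this equals $D_{u_\psi}(\psi)$.

In both cases, (b) shows that $D_n(\psi)-V_\psi$ consists of at most two terms controlled by (a), together with increments of the form $\sqrt{N_k}\,\xi_{k,\psi}$. Hence $|D_n(\psi)-V_\psi|\le19\varepsilon c_n$, and
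$$\Big(\sum_{\psi\in\mathcal C}D_n(\psi)^2\Big)^{1/2}\le|V|+19\delta c_n.\tag{3.12}$$

It remains to bound $|V|$. Apply Lemma 3.2 with $v_i=n$, $y=(1+\delta)\ell$, $\kappa$ a constant multiple of $na_n$, and net parameter $1/\ell$. By (A.ii), $\omega\to0$. A union bound over the $\ell^{O(1)}$ choices of times gives, for large $n$,
$$P\Big(\sum_{\psi\in\mathcal C}\ \max_{u\in\mathbb T_n\cup\{n\}}D_u'(\psi)^2>4(1+\delta)c_n^2\Big)\le(Ln)^{-1-\delta/2}.\tag{3.13}$$
Together with (3.11) and (3.12), this proves (3.10) when $\theta=1$. Since (3.11) holds for every coupling, it also proves the assertion about $D_n'$.

Suppose now that $\theta<1$. Then $\beta>0$, and $\theta=(d-2-\beta)_+$. For $t\in\mathbb T_n$ and $\psi\in\mathcal C$ we have $\log(t|R_\psi|)\ge\log(na_n)-O(1)$. So for large $n$,
$$\operatorname{lev}R_\psi\le m(t),\qquad y_t(\psi)\le(\theta+\delta)\ell,\qquad b(t)\ge2b,\qquad t/LLt\le s.$$
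If $V\ne0$, let $u^*=u_{\psi^*}$ be the largest of the times $u_\psi$. The function $\psi^*$ does not signal at $u^*$. Moreover, $\mathcal C\subset\mathcal H(R_{\psi^*},b(u^*))$, and every $u_\psi$ lies in $[u^*/LLu^*,u^*]$. The failure of (3.6) therefore gives
$$|V|^2\le4u^*y_{u^*}(\psi^*)\le4(\theta+\delta)c_n^2.$$
With (3.11) and (3.12), this proves (3.10). ∎

To pass from one function to a class we use the following standard inequality. It combines Theorem 3.5 of Talagrand (1994) and Lemma 3.1 of Ledoux and Talagrand (1991) with the maximal inequalities of Ottaviani and Lévy.

**Fact 3.1** *Let $\mathcal E$ be a countable class of Borel functions on $I$ with $\|g\|_2\le v$ and $\|g\|_\infty\le M$. Let $S_l(g)$ be either $\sum_{i\le l}(g(U_i)-\int g)$ or $\sum_{i\le l}W_i(g)$. There is an absolute constant $A$ such that for all $n\ge1$ and $y>0$*
$$P\Big(\max_{l\le n}\sup_{\mathcal E}|S_l|>A\big(E\sup_{\mathcal E}|S_n|+v\sqrt{ny}+My\big)\Big)\le Ae^{-y}.$$

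**Proof of Theorem 1.2.** Fix $0<\delta<1$. By (F.i) and (F.ii), $\mathcal F$ has a finite $\delta$-net $\mathcal F_\delta\subset\mathcal F$ in $L^2$. Choose $q>1$ with $2(q-1)\sigma^2\le\delta^2$, and put $n_j=[q^j]$ and $f^{(j)}=f_{x,h_{n_j}}$.

For $n_j\le n\le n_{j+1}$ we have
$$f_{x,h_n}=(a_{n_j}/a_n)^{1/2}\big(f\circ h_n^{-1}h_{n_j}\big)^{(j)}.$$
By (A.i) and (F.iii), the function in parentheses belongs to $\mathcal F$. By (A.ii), $a_{n_j}/a_n\le n/n_j$. Consequently
$$\sup_{f\in\mathcal F}\frac{|D_n(f_{x,h_n})|}{c_n}\le\frac1{c_{n_j}}\Big(\max_{f\in\mathcal F_\delta}|D_{n_j}(f^{(j)})|+\Delta_{j,1}+\Delta_{j,2}\Big),\tag{3.14}$$
where
$$\Delta_{j,1}=\sup_{\substack{f,g\in\mathcal F\\ \|f-g\|_2<2\delta}}|D_{n_j}(f^{(j)}-g^{(j)})|,\qquad\Delta_{j,2}=\max_{n_j\le n\le n_{j+1}}\sup_{f\in\mathcal F}|(D_n-D_{n_j})(f^{(j)})|.$$
By (F.i), these suprema may be taken over a countable subclass.

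For both choices of $S_n$ in Fact 3.1, we have $E\sup_{\mathcal F}|S_n(f_{x,h})|\le C_{\mathcal F}\sqrt n$, uniformly over windows. In the Gaussian case this follows from scaling and (F.ii). In the empirical case, symmetrize and condition on the number $N$ of observations in $x+hJ$. For a bounded Donsker class the conditional expectation is at most $C_{\mathcal F}\sqrt{N/|h|}$, and $EN=n|h|$.

Apply Fact 3.1 with $y=2LLn_j$ and $M=O(a_{n_j}^{-1/2})$. The expectations and the terms $My$ are $o(c_{n_j})$. The Borel–Cantelli lemma gives, with an absolute constant $A'$,
$$\limsup_{j\to\infty}(\Delta_{j,1}+\Delta_{j,2})/c_{n_j}\le A'\delta\quad\text{a.s.}$$
The probabilities in (3.10) are also summable along $(n_j)$. From (3.14) we conclude that
$$\Delta\le\sigma\big(2\sqrt{\theta(\beta)+\delta}+19\delta\big)+(9+A')\delta\quad\text{a.s.}$$
Letting $\delta\to0$ proves (1.4). For independent sequences, the same argument applies with the last assertion of Proposition 3.1. ∎

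**Proof of Theorem 1.3.** Under every coupling,
$$\big(ED_n(g)^2/n\big)^{1/2}\le2\|g\|_2.\tag{3.15}$$

*Sufficiency.* Choose integers $m=m_n$ with $2^ma_n\to\infty$ and $2^m(Ln)^{d-2}/n\to0$. Let $\mathcal S$ consist of all $\psi\in\mathcal H$ of level at most $m$. By (2.1), the hypotheses of Proposition 2.1 hold for large $n$ with $N=n$, $B=\emptyset$ and
$$\eta=C2^m(m+1)^{d-2}/n\to0.$$
Construct $W_1,\dots,W_n$ as in (3.8), using a single block. Given $\delta>0$, take $b$ from Lemma 2.1. For large $n$, we have $\mathcal H(Q(x,h),b)\subset\mathcal S$ for all windows with $|h|=a_n$. By (2.5) and (3.15),
$$\big(ED_n(f_{x,h})^2/n\big)^{1/2}\le2\delta+\|f\|_2\big(C6^{db}\eta^{1/3}\big)^{1/2}.$$
This proves (1.5).

*Necessity.* Suppose that (1.5) holds and that $na_n=O((Ln)^{d-2})$ along a subsequence. Put $m=[\log_2(1/a_n)]$ and $\rho_n=2^{-m}/a_n\in[1,2)$. Along a further subsequence, $\rho_n$ converges to some $\rho$, and $n=O(2^mm^{d-2})$.

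Let $\mathcal R$ be the set of boxes of level $m$ that lie in $[\frac14,\frac34)^d$ and have all sides at most $2^{-m/(2d)}$. Its cardinality $M$ is at least $c2^mm^{d-1}$, with $c>0$ depending only on $d$. For $R\in\mathcal R$, let $\psi_R$ be the product of the normalized mean zero Haar functions of its sides. Let $\chi_t$ be the analogous function on $[0,t)\times[0,1)^{d-1}$. Then $\psi_R=(\chi_{\rho_n})_{x,h}$, where $x$ is the lower corner of $R$ and $h$ is a bandwidth with $|h|=a_n$.

The Fourier transform of $f$ is analytic and not identically zero, so it is nonzero almost everywhere. By Plancherel's theorem, the translates of $f$ span a dense subspace of $L^2(\mathbb R^d)$. Thus, given $\delta>0$, one fixed finite sum $\sum\alpha_if(\cdot-v_i)$ is within $\delta$ of $\chi_{\rho_n}$ for all large $n$ in the subsequence.

It follows that $\psi_R$ is within $\delta$ of $\sum\alpha_if_{x+hv_i,h}$. For large $n$, all the pairs $(x+hv_i,h)$ are windows. From (1.5) and (3.15) we infer that
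$$\varepsilon_n:=\max_{R\in\mathcal R}ED_n(\psi_R)^2/n\to0.$$

Put $Z=(n^{-1/2}\sum_{i\le n}\psi_R(U_i))_{R\in\mathcal R}$, and let $G$ be the corresponding standard normal vector formed from the $W_i$. Each $\psi_R$ is constant on dyadic cubes of side $2^{-m-1}$, so $Z$ takes at most $2^{nd(m+1)}$ values. Shannon's rate-distortion argument now gives
$$nd(m+1)\log2\ \ge\ \mathrm{Ent}(G)-\mathrm{Ent}(G\mid Z)\ \ge\ \mathrm{Ent}(G)-\mathrm{Ent}(G-Z)\ \ge\ \frac M2\log\frac1{\varepsilon_n}.$$
The left side is $O(M)$, which contradicts $\varepsilon_n\to0$. ∎
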